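# Trading Abstentions for Errors in Estimating Linear Causal Effects from Ancestral Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many causal effects can be reported from observational data when a few of the reports are allowed to be wrong. We assume a linear structural equation model with no feedback or selection, in which latent confounding takes the form of correlated errors. The population covariance matrix is assumed known and faithful. The LV-IDA algorithm of Malinsky and Spirtes (2016) treats each covariate separately and returns "NA" when its effect on the outcome may be confounded. We show that such failures cannot always occur together. We describe exactly which vectors of effects fit the data. From this we compute, in polynomial time, a randomized report with the fewest expected abstentions for a given worst-case expected number of errors. We then bound what can be gained. Suppose that $k$ effects are unidentifiable and that each vertex of the partial ancestral graph lies on at most $\Delta\ge3$ circle-circle edges. For almost every covariance matrix, a report that risks $m$ errors must abstain at least $k/(3(\Delta-1)^{m+3})-1$ times, both counts being in expectation. We construct graphs of maximum degree $\Delta$ in which most effects are unidentifiable and $k/(\Delta-1)^m$ abstentions suffice for every integer $m\ge0$.

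**Keywords:** Causal inference, ancestral graphs, latent variables, partial identification, lower bounds

## 1. Introduction

Causal effects estimated from observational data are often used to decide which experiments to run. The IDA procedure of Maathuis et al. (2009) learns an equivalence class of graphs, computes the effect of each covariate on an outcome in every member, and ranks the covariates by their smallest possible effect. LV-IDA (Malinsky and Spirtes, 2016) extends this to systems with latent variables, at a cost in recall. If one graph in the class admits confounding that adjustment cannot remove, the covariate receives the entry "NA" and no bound can be claimed. For a covariate taken alone there is often no remedy, because its effect could be any real number.

A screen involves many covariates, however, and an experimenter can usually tolerate a few mistakes. The model that confounds one covariate need not confound another. So we ask how many of the NAs can be replaced by numbers if up to $m$ of those numbers may be wrong in the least favorable model that fits the data. The gain can be very large. In section 5 we give a graph of maximum degree three in which 3070 effects are each completely unrestricted. One can nevertheless report 1536 of them with at most one error, or all of them with at most 11 errors.

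We work in the population limit, with faithful acyclic linear models whose errors may be correlated. For every partial ancestral graph (PAG) we find the joint identified set of the effects, and a polynomial-size linear program that gives the best randomized report. Our main result is a lower bound. For almost every covariance matrix, if each vertex lies on at most $\Delta\ge3$ circle-circle edges, then the number of abstentions can fall no faster than a factor of $\Delta-1$ per tolerated error, up to constants stated in Theorem 4.4. The example attains this rate.

Later work on estimation from a PAG has dealt with one causal query at a time. Perković et al. (2018) give a complete adjustment criterion, and Jaber et al. (2019) a complete nonparametric identification algorithm. Wang et al. (2023, 2024) find the possible adjusted effects without listing graphs, and Bellot (2024) derives bounds for discrete variables. None of these can improve on NA for an effect that ranges over the whole real line. Nandy et al. (2017) and Guo and Perković (2021) do compute vectors of possible effects, but for one joint intervention and without latent variables. Stekhoven et al. (2012) protect an IDA ranking against sampling variability, whereas the errors considered here persist with infinite data. We know of no earlier bound on how many effects can be wrong at once.

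Several of our tools are borrowed. Zhang (2008a) showed that a single edge can be confounded exactly when it is invisible. Our description of the identified set builds on this idea and on the district factorization of Tian and Pearl (2002). Our recursion adapts the clique-picking method that Wienöbst et al. (2023) use to count equivalent DAGs, with subproblems of the kind used by Bouchitté and Todinca (2001).

## 2. Definitions and Background

Let $V$ index the measured variables, consisting of an outcome $Y$ and $p$ covariates. A *model* is a pair $(B,\Omega)$ with $X=BX+\varepsilon$, where $\Omega=\operatorname{Cov}(\varepsilon)$ is positive definite. Its graph has $u\to v$ when $B_{vu}\ne0$ and $u\leftrightarrow v$ when $\Omega_{uv}\neq0$ for $u\ne v$. A pair may carry both edges, but directed cycles are excluded. The total effect of $u$ on $Y$ is $\tau_u=[(I-B)^{-1}]_{Yu}$. We treat $\tau$ as a row vector, with $\tau_Y=1$.

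Every m-separation in the graph implies a zero partial correlation (Koster, 1999). A model is *compatible* with a covariance matrix $\Sigma$ if it generates $\Sigma$ and, conversely, every zero partial correlation of $\Sigma$ is an m-separation in its graph. Deleting edges preserves m-separations. So a model that generates $\Sigma$ is compatible whenever its graph is contained in one whose m-separations are exactly the zero partial correlations. In particular, a faithful linear DAG with latent variables gives a compatible model with the same effects.

We assume that $\Sigma$ has a compatible model, and write $\mathcal J(\Sigma)$ for the set of effect vectors of all compatible models. An effect is *identifiable* if it is constant on $\mathcal J(\Sigma)$. With Gaussian errors, no observational data can distinguish between compatible models.

Vertices joined by $\leftrightarrow$ are *spouses*. We write $pa$, $sp$ and $An$ for parents, spouses and ancestors, and count every vertex as its own ancestor and descendant. A set is *ancestral* if it contains the parents of its members. A *collider path* has colliders at all interior vertices. It is *inducing* if these are all ancestors of one endpoint or the other. A collider walk between distinct vertices can always be shortened to a collider path. We use three standard facts (see Richardson and Spirtes, 2002).

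**(F1)** The maximal ancestral graph (MAG) of a graph $\mathcal G$ joins two vertices when $\mathcal G$ has an inducing path between them. It has the same m-separations and ancestor relations as $\mathcal G$. If the edge in the MAG is bidirected, so are all edges of the inducing path.

**(F2)** If $A$ is ancestral, then $u,v\in A$ are m-connected given $A\setminus\{u,v\}$ if and only if a collider path inside $A$ joins them.

**(F3)** For a MAG $\mathcal M$, let $B^{\mathcal M}$ hold the coefficients from regressing each variable on its parents. Let $\eta=(I-B^{\mathcal M})X$ be the residuals and $\Omega^{\mathcal M}$ their covariance. If $\Sigma$ satisfies the m-separations of $\mathcal M$, the off-diagonal entries of $\Omega^{\mathcal M}$ vanish except at bidirected edges. Moreover, $(B^{\mathcal M},\Omega^{\mathcal M})$ is the unique choice of parameters for $\mathcal M$ that generates $\Sigma$. We denote its effect vector by $\tau^{\mathcal M}$.

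The MAGs of compatible models lie in one Markov equivalence class, represented by a PAG $\mathcal P$. A *bucket* is a connected component of the graph formed by the $\circ\!-\!\circ$ edges of $\mathcal P$, possibly a single vertex. Buckets are chordal (Zhang, 2008b). An orientation of a bucket is *admissible* if it is acyclic and the parents of each vertex form a clique. Any clique can be placed first in such an orientation, and a parentless vertex is an ancestor of the whole bucket. See Blair and Peyton (1993) for the facts we use about chordal graphs.

A *basic MAG* is obtained from $\mathcal P$ by turning every $\circ\!\!\to$ into $\to$ and orienting each bucket admissibly.

**(F4)** Every basic MAG belongs to the class (Zhang, 2008b: Theorem 2). For every MAG in the class, some basic MAG contains all of its directed edges (Zhang and Spirtes, 2005: Proposition 2).

**(F5)** All edges within a bucket $C$ are $\circ\!-\!\circ$. In a basic MAG all vertices of $C$ have the same spouses $sp(C)$ and the same parents $pa(C)$ outside $C$. These sets do not depend on the basic MAG, and the parent relation between buckets is acyclic.

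Fact (F5) follows from Lemma A.1 of Zhang (2008b), which says that $u\,*\!\!\to v\circ\!-\!\circ\, w$ implies $u\,*\!\!\to w$. Apply this along circle paths, and note that $u\to v$ together with $u\leftrightarrow w$ would make a basic MAG with $v\to w$ non-ancestral.

## 3. The LV-IDA Approach

The global version of LV-IDA lists the MAGs represented by $\mathcal P$ using the ZML algorithm. The first three steps of ZML produce the basic MAGs, and the remaining steps turn directed edges into bidirected ones. For each MAG and each covariate, LV-IDA applies the generalized back-door criterion of Maathuis and Colombo (2015), recording a regression coefficient or NA. In particular, it records NA whenever a directed path from the covariate to $Y$ begins with an invisible edge. The local version keeps only a list of values for each covariate, and forgets which values came from the same graph. In their simulations, Malinsky and Spirtes set aside every effect whose list contains NA.

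Our approach depends on the information that the local version forgets. We will also find that only the basic MAGs matter, and that even these need not be listed.

## 4. Reporting Many Intervention Effects at Once

**Definition 4.1** (*Reports*) *A report $R$ assigns to each covariate $u$ a real number or NA. It may depend on $\Sigma$ in any way and may be randomized. Its abstention $s$ and its risk $m$ are*
$$s=\mathbf E\,\#\{u:R_u=\mathrm{NA}\},\qquad m=\sup_{\tau\in\mathcal J(\Sigma)}\mathbf E\,\#\{u:R_u\notin\{\mathrm{NA},\tau_u\}\}.$$

To evaluate the risk we need to know $\mathcal J(\Sigma)$.

**Definition 4.2** (*Free vertices*) *In a MAG $\mathcal M$, let $Inv(v)$ be the largest set $U\subseteq pa(v)$ such that every $u\in U$ has $pa(u)\subseteq pa(v)$ and $sp(u)\subseteq U\cup sp(v)$. A vertex $u$ is free if $u\in Inv(v)$ for some $v$ with $\tau_v^{\mathcal M}\neq0$. Let $Box(\mathcal M)$ be the set of vectors that agree with $\tau^{\mathcal M}$ at all vertices that are not free.*

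A largest such set exists because the conditions are preserved by unions. If $u\in Inv(v)$, then $u\to v$ is invisible. Indeed, tracing a collider path backwards from $u$ through parents of $v$ stays in $Inv(v)$, so its far end is adjacent to $v$.

**Theorem 4.1** *$\mathcal J(\Sigma)$ is the union of $Box(\mathcal M)$ over the basic MAGs $\mathcal M$.*

The proofs for this section are in the appendix. There may be exponentially many boxes, but they can be described by polynomially many regressions.

**Definition 4.3** (*$b_K$ and $\mathcal F_C$*) *Let $\Gamma$ hold the coefficients from regressing each bucket $C$ on $pa(C)$. Put $\zeta=(I-\Gamma)X$, let $a$ be row $Y$ of $(I-\Gamma)^{-1}$, and put $W_C=\sum_{u\in C}a_u\zeta_u$. For $K\subseteq C$, let $b_K(u)$ be the coefficient of $\zeta_u$ in the regression of $W_C$ on $\zeta_K$.*

*For a bucket $C'$, let $E(C')$ be the largest set $U\subseteq pa(C')$ such that every bucket $C$ meeting $U$ has $pa(C)\subseteq pa(C')$ and $sp(C)\subseteq U\cup sp(C')$. The list $\mathcal F_C$ consists of*

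*(i) the sets $K\setminus\{r\}$, where $K$ is a maximal clique of $C$, $r\in K$ and $b_K(r)\ne0$;*

*(ii) the sets $E(C')\cap C$, where $C'$ is another bucket and $a_{C'}\neq0$.*

**Theorem 4.2** *Let $\mathcal M$ be a basic MAG, let $u\in C$, and let $Q$ consist of $u$ and its parents in $C$. Then $u$ is free if and only if some member of $\mathcal F_C$ contains $Q$. If $u$ is not free, then $\tau_u^{\mathcal M}=b_K(u)$ for every maximal clique $K\supseteq Q$ of $C$. Consequently $\mathcal J(\Sigma)$ is the product of its projections $\mathcal J_C$ onto the buckets.*

Consider an orientation in which $u$ comes first, so that $Q=\{u\}$. If no member of $\mathcal F_C$ contains $u$, then $u$ is never free and all the numbers $b_K(u)$ agree, so $\tau_u$ is identifiable. Otherwise $\tau_u$ takes every real value, and global LV-IDA records NA for $u$.

Now give each vertex a bounded loss function $\ell_u:\mathbb R\to\mathbb R$ with known supremum $\ell_u^*$. A *block* of $C$ is either $C$ itself or a connected component of $C\setminus K$ for a maximal clique $K$. For a block $Z$, let $S$ be the clique formed by its neighbors in $C\setminus Z$, and define
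$$f(Z)=\max_{K,F}\Big[\sum_{u\in (K\setminus S)\cap F}\ell_u^*\;+\sum_{u\in K\setminus(S\cup F)}\ell_u\big(b_K(u)\big)\;+\;\sum_{Z'}f(Z')\Big].\tag{1}$$
Here $K$ ranges over the maximal cliques of $C$ with $S\subsetneq K\subseteq S\cup Z$. The set $F$ is empty or is a member of $\mathcal F_C$ containing $S$. The last sum is over the components of $Z\setminus K$, which are smaller blocks.

**Algorithm 4.1:** WORSTCASE()

```
Input:  PAG P, covariance matrix Σ, loss functions
Output: the supremum of the total loss over J(Σ)
for each bucket C
    Compute b_K for each maximal clique K of C, and the list F_C.
    for each block Z of C, in order of increasing size
        Compute f(Z) from equation (1).
    end
end
Return the sum of f(C) over all buckets C.
```

**Theorem 4.3** *Algorithm 4.1 returns $\sup_{\tau\in\mathcal J(\Sigma)}\sum_u\ell_u(\tau_u)$ using a number of arithmetic operations and loss evaluations polynomial in $p$. For rational $\Sigma$ and $m\ge0$, a randomized report of least abstention among all reports with risk at most $m$ can be found in polynomial time.*

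The algorithm also evaluates a proposed batch of experiments. Let $\ell_u(t)$ be the indicator of $|t|<\delta$ for covariates in the batch, and zero for the others. The output is then the largest number of experiments in the batch that can fail to find an effect of size at least $\delta$.

Our main result limits every report, however it is computed. "Almost every $\Sigma$" refers to Lebesgue measure on the parameters of a fixed basic MAG.

**Theorem 4.4** (*Lower bound*) *Let $\mathcal P$ be a PAG in which every vertex lies on at most $\Delta\geq3$ edges of type $\circ\!-\!\circ$. For almost every $\Sigma$, if $k$ effects are unidentifiable, then every report with risk $m$ and abstention $s$ satisfies*
$$s+1\;\ge\;\frac{k}{3(\Delta-1)^{m+3}}.$$
*In particular, if $k\ge1$, a report that never abstains has risk at least $\log_{\Delta-1}(k/3)-3$.*

Malinsky and Spirtes assume a DAG with explicit latent variables, which is somewhat more restrictive than correlated errors. Our guarantees therefore hold in their setting. Their sharpness, and the lower bound, carry over under the following condition.

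**Proposition 4.5** *Suppose that $\Omega^{\mathcal M}$ is strictly diagonally dominant for every basic MAG. Then every vector in $\mathcal J(\Sigma)$ is the effect vector of a linear DAG model with latent variables and independent errors that generates $\Sigma$ and is faithful on the measured variables.*

The condition holds for all $\Sigma$ if $\mathcal P$ has no bidirected edges. For arbitrary $\mathcal P$ it holds when $\Sigma$ is close enough to the identity.

## 5. An Example Attaining the Bound

Fix $\Delta\ge3$ and $h\geq1$. Let $T$ be the tree with center $c$ whose leaves are all at distance $h$ from $c$ and whose other vertices have degree $\Delta$. Take a second copy $T'$, identify its leaves with the corresponding leaves of $T$, and call its center $Y$. Direct $T$ away from $c$ and $T'$ toward $Y$. The resulting DAG has maximum degree $\Delta$ and no triangles.

**Theorem 5.1** *Let $\Sigma$ be generated by this DAG with independent errors and coefficients in $[1,2]$, and be faithful to it, as is almost every such $\Sigma$. The unidentifiable effects are those of the vertices of $T$, so $k>p/2$ and $k\ge(\Delta-1)^h$. For every integer $m\ge0$ there is a deterministic report with risk at most $m$ and at most $k/(\Delta-1)^m$ abstentions. Every number it reports is at least $1$.*

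**Proof.** For $x\in T$, let $\mathcal M_x$ be the DAG obtained by directing $T$ away from $x$. These DAGs have the same adjacencies and unshielded colliders, so they are Markov equivalent and every edge of $T$ is $\circ\!-\!\circ$ in the PAG. Every edge of $T'$ is part of an unshielded collider at its head. Hence $T$ is the only nontrivial bucket, and the $\mathcal M_x$ are the basic MAGs.

Write $\tau^*=\tau^{\mathcal M_c}$ for the generating effects, all of which are at least $1$. Suppose $u$ is not on the path from $c$ to $x$ in $T$. Then $u$ has the same descendants in $\mathcal M_x$ as in $\mathcal M_c$, and they have the same parents, so $\tau_u^{\mathcal M_x}=\tau^*_u$.

In $\mathcal M_x$ every vertex other than $x$ has a parent. Since there are no triangles, no such vertex is free. The root $x$ is free, because it belongs to $Inv(v)$ for each child $v$, and a child off the path has effect at least $1$. By Theorem 4.1, the unidentifiable effects are those of $T$. Moreover, every $\tau\in\mathcal J(\Sigma)$ agrees with $\tau^*$ except on one path leading away from $c$.

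Abstain on the vertices of $T$ within distance $h-m$ of $c$, and report $\tau^*_u$ elsewhere. A path leading away from $c$ contains at most $m$ reported vertices, so the risk is at most $m$. The number $n_j$ of vertices of $T$ within distance $j$ of $c$ satisfies $n_{j+1}=(\Delta-1)n_j+2$. Thus there are $n_{h-m}\le k/(\Delta-1)^m$ abstentions if $m\le h$, and none if $m>h$. □

Taking $\Delta=3$ and $h=10$ gives the numbers quoted in the introduction. This PAG has no bidirected edges, so by Proposition 4.5 the example works equally well with explicit latent variables. Together, Theorems 4.4 and 5.1 determine the best possible trade-off up to an additive constant below five in $m$ and an additive one in $s$.

## 6. Conclusion

An NA from LV-IDA is a statement about one covariate, and a long list of NAs can be consistent with nearly complete knowledge of the effects. Allowing a few errors recovers this knowledge, and the best randomized way of doing so can be computed efficiently. On PAGs of bounded degree, the number of abstentions can fall exponentially with the number of errors allowed. For almost every covariance matrix it cannot fall faster than in our example, up to constants.

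These are population results. The lists $\mathcal F_C$ depend on the PAG and on exact zeros of regression coefficients, and we have not given finite-sample guarantees. We also leave open the complexity of finding the best deterministic report.

## Appendix A.

We begin with the two inclusions in Theorem 4.1.

**Lemma A.1** *Let $(B,\Omega)$ be a compatible model with graph $\mathcal G$, and let $\mathcal M$ be a basic MAG containing every directed edge of the MAG of $\mathcal G$. Then the effect vector of the model lies in $Box(\mathcal M)$.*

**Proof.** The graphs $\mathcal G$ and $\mathcal M$ have the same m-separations. Every directed edge of $\mathcal G$ is in $\mathcal M$, so sets ancestral in $\mathcal M$ are ancestral in $\mathcal G$. Below, $An$, $pa$ and $sp$ refer to $\mathcal M$.

Fix $v$ and put $A=An(v)$. In $\mathcal M$, the only vertices joined to $v$ by a collider path inside $A$ are its parents. By (F2), $\eta_v$ is therefore the residual of $X_v$ on all of $X_{A\setminus\{v\}}$. It is thus a multiple of entry $v$ of
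$$\Sigma_{AA}^{-1}X_A=(I-B_{AA})^{\top}\Omega_{AA}^{-1}\varepsilon_A .$$
Since $v$ has no children in $A$, this entry is $(\Omega_{AA}^{-1}\varepsilon_A)_v$. Let $N$ be the set of other vertices joined to $v$ by a bidirected path of $\mathcal G$ inside $A$. The block structure of $\Omega_{AA}$ gives
$$\eta_v=\varepsilon_v+\sum_{u\in N}L_{vu}\varepsilon_u$$
for some numbers $L_{vu}$. The first coefficient is one because $X_v$ is the only variable in $A$ that depends on $\varepsilon_v$.

We show that $N\subseteq Inv(v)$. Let $u\in N$. Applying (F2) in both graphs gives $u\in pa(v)$.

Suppose $w\to u$ in $\mathcal M$. By (F2), $\mathcal G$ has a collider path from $w$ to $u$ inside $An(u)$. It is into $u$, since $u$ has no children there. Continuing along the bidirected path to $v$ gives a collider walk inside $A$. Hence $w\in pa(v)$.

Suppose $w\leftrightarrow u$ in $\mathcal M$. This edge is also bidirected in the MAG of $\mathcal G$. By (F1), $\mathcal G$ has a bidirected walk from $w$ through $u$ to $v$ inside $An(\{w,v\})$. If $w\in A$, then $w\in N$. Otherwise (F2) gives an inducing path between $w$ and $v$ in $\mathcal M$, so they are adjacent. The edge is not $w\to v$, as $w\notin A$. It is not $v\to w$, which would make $u$ an ancestor of its spouse. Hence $w\in sp(v)$.

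We have shown that $\eta=L\varepsilon$, where $L$ has unit diagonal and otherwise $L_{vu}=0$ unless $u\in Inv(v)$. So $\tau=\tau^{\mathcal M}L$, and $\tau_u=\tau_u^{\mathcal M}$ unless $u$ is free. □

**Lemma A.2** *For every basic MAG $\mathcal M$, we have $Box(\mathcal M)\subseteq\mathcal J(\Sigma)$.*

**Proof.** Fix a topological order of $\mathcal M$. For each free $u$, let $\varphi(u)$ be the first $v$ with $u\in Inv(v)$ and $\tau_v^{\mathcal M}\ne0$. Let $L$ be the identity matrix with additional entries $c_u$ in the positions $(\varphi(u),u)$. Define
$$I-B=L^{-1}(I-B^{\mathcal M}),\qquad \Omega=L^{-1}\Omega^{\mathcal M}L^{-\top}.$$
This pair generates $\Sigma$ and has effect vector $\tau^{\mathcal M}L$. The entry at a free $u$ is $\tau_u^{\mathcal M}+c_u\tau^{\mathcal M}_{\varphi(u)}$, and the other entries are unchanged. So the $c_u$ can be chosen to give any point of the box. It remains to prove compatibility.

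Call $u,\varphi(u),\varphi^2(u),\dots$ the *chain* of $u$. The entry $(L^{-1})_{vu}$ vanishes unless $v$ is on this chain. Both $u$ and its parents are parents of every later vertex on the chain. Hence $B$ is supported on the directed edges of $\mathcal M$.

Let $\mathcal G'$ be $\mathcal M$ with all edges $u\leftrightarrow\varphi(u)$ added. We claim that every inducing path of $\mathcal G'$ joins vertices adjacent in $\mathcal M$. Add the edges in stages, one for each value $v$ of $\varphi$, from last to first. Ancestor relations never change. When the stage of $v$ begins, no $w\in Inv(v)$ touches an added edge, because neither $w$ nor $\varphi(w)$ comes after $v$.

Take an inducing path that uses an edge of this stage, and follow it from $v$ along that edge. If it stays in $Inv(v)$ until it ends, replace this portion by the edge from its endpoint into $v$. Otherwise let $w$ be the first vertex outside $Inv(v)$, and $u$ the vertex before it. As $u$ is a collider, $\mathcal M$ contains $w\to u$ or $w\leftrightarrow u$. By Definition 4.2 it contains $w\to v$ or $w\leftrightarrow v$, respectively, and we replace the portion by that edge. Doing this on each side of $v$ where needed gives an inducing path with the same endpoints in the graph of the previous stage. The claim follows by induction.

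Form $\mathcal G''$ from $\mathcal G'$ by adding $v\leftrightarrow v'$ whenever $\mathcal G'$ has an inducing path of bidirected edges between $v$ and $v'$. An inducing path of $\mathcal G''$ expands to a collider walk of $\mathcal G'$ whose vertices are ancestors of its endpoints. So by the claim, the MAG of $\mathcal G''$ is $\mathcal M$.

Finally, if $\Omega_{vv'}\neq0$, then $v$ and $v'$ lie on the chains of two vertices that are equal or are spouses in $\mathcal M$. Following these chains gives a bidirected walk in $\mathcal G'$ consisting of ancestors of $v$ or $v'$. Hence $v\leftrightarrow v'$ is in $\mathcal G''$. The graph of $(B,\Omega)$ is thus a subgraph of $\mathcal G''$, and the model is compatible. □

Theorem 4.1 follows from these two lemmas and (F4).

**Proof of Theorem 4.2.** Write $B_{CC}$ for the block of $B^{\mathcal M}$ on $C$. The residuals $\eta_C$ are uncorrelated with $X_{pa(C)}$. Projecting these variables out gives $\eta_C=(I-B_{CC})\zeta_C$. Therefore
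$$\tau_C^{\mathcal M}=a_C(I-B_{CC})^{-1},\qquad W_C=\sum_{v\in C}\tau^{\mathcal M}_v\eta_v.\tag{2}$$
By (F3) and (F5), the $\eta_v$ with $v\in C$ are uncorrelated. So $\tau^{\mathcal M}_v=\operatorname{Cov}(W_C,\eta_v)/\operatorname{Var}(\eta_v)$. Since $\eta_u$ is the residual of $\zeta_u$ on $\zeta_{Q\setminus\{u\}}$, we get $\tau_u^{\mathcal M}=b_Q(u)$. We now consider the two possible locations of a vertex $v$ that makes $u$ free.

*Case 1: $v\in C$.* Let $U$ be the set of vertices in $C\setminus Q$ adjacent to all of $Q$. If $u\in Inv(v)$, then $v\in U$. Conversely, if $v\in U$, then $u\to v$, so $Q\subseteq pa(v)$ by acyclicity. By (F5) the set $\{u\}$ then meets the conditions of Definition 4.2, and $u\in Inv(v)$.

For $v\in U$, the parents of $v$ in $C$ form a clique containing $Q$, so they lie in $Q\cup U$. Hence the $\eta_v$ with $v\in U$ span the orthogonal complement of $\zeta_Q$ in the span of $\zeta_{Q\cup U}$. It follows that $\tau^{\mathcal M}$ vanishes on $U$ exactly when $W_C$ is uncorrelated with $\zeta_U$ given $\zeta_Q$. Equivalently, $b_K$ vanishes on $K\setminus Q$ for every maximal clique $K\supseteq Q$. This says that no set of type (i) contains $Q$. When it holds, $b_K(u)=b_Q(u)$.

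*Case 2: $v$ lies in another bucket $C'$.* By (2), $\tau^{\mathcal M}$ is nonzero somewhere on $C'$ if and only if $a_{C'}\ne0$. So it suffices to show that $u\in Inv(v)$ if and only if $Q\subseteq E(C')$.

Suppose $u\in Inv(v)$. A vertex in $pa(C')$ has no parents or spouses in $C'$, so $Inv(v)\setminus C'$ meets the conditions defining $E(C')$. Thus $u\in E(C')$. Those conditions depend only on buckets, so $E(C')$ contains all of $C\cap pa(C')$, which includes $Q$.

Conversely, suppose $Q\subseteq E(C')$. Let $U'$ consist of $u$ and all members of $E(C')$ that have a spouse in $E(C')$. The spouse condition of Definition 4.2 holds for $U'$. The parent condition holds for $u$, and it holds for the parents of any member that lie outside that member's bucket. Now let $w\in U'$ have a spouse $w'\in E(C')$. The whole bucket of $w$ consists of spouses of $w'$, so it lies in $E(C')\cup sp(C')$. It does not meet $sp(C')$, since otherwise $w$ would be a spouse of its child $v$. So the bucket lies in $pa(v)$, and the parent condition holds for $w$. Hence $u\in U'\subseteq Inv(v)$.

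The coordinates of a box in $C$ therefore depend only on the orientation of $C$. Buckets are oriented independently, which gives the product structure. □

**Proof of Theorem 4.3.** In an admissible orientation, give $u$ the score $\ell_u^*$ if its clique $Q$ lies in a member of $\mathcal F_C$, and $\ell_u(b_Q(u))$ otherwise. In the second case $b_Q(u)=b_K(u)$ for every maximal clique $K\supseteq Q$. By Theorems 4.1 and 4.2, we must maximize the total score in each bucket. We show by induction that $f(Z)$ is the largest total score on $Z$ among admissible orientations of $S\cup Z$ that place $S$ first.

Given $K$ and $F$, place $S$ first, then $(K\setminus S)\cap F$, then the rest of $K$. Orient each $Z'$ optimally, with its neighbors in $K$ placed before it. This orientation is admissible, and its score is at least the bracket in (1).

Conversely, take any admissible orientation with $S$ first, and let $z$ be the first vertex of $Z$ in a topological order. A shortest path through $Z$ from a vertex of $S$ to $z$ has no chords and starts with an edge directed into $Z$. It is therefore directed throughout. Since $z$ has no parent in $Z$, the path is a single edge. So $S\cup\{z\}$ is an ancestral clique.

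As long as this clique has a common neighbor, add the earliest one. The clique stays ancestral, since any further parent of the new vertex would be an earlier common neighbor. We end with an ancestral maximal clique $K$ of $C$ such that $S\subsetneq K\subseteq S\cup Z$. Along $K\setminus S$ the cliques $Q$ increase, so the free vertices form an initial segment. If the segment is nonempty, it lies together with $S$ in one $F\in\mathcal F_C$. Otherwise take $F=\emptyset$. Each $Z'$ scores at most $f(Z')$, so the total is at most the bracket in (1).

A chordal graph $C$ has at most $|C|$ maximal cliques. Hence there are at most $|C|^2+1$ blocks, and $|\mathcal F_C|\le|C|^2+|V|$. The sets $E(C')$ are found by repeatedly deleting vertices that violate the conditions. This proves the first statement.

For the second, put $\pi_u=\Pr(R_u\ne\mathrm{NA})$. The risk is the worst-case total of the losses $\ell_u(t)=\pi_u-\Pr(R_u=t)$, with $\ell_Y=0$. We have $\ell^*_u=\pi_u$, because a distribution has only countably many atoms. Let $\Theta_u$ be the set of values $b_K(u)$. By (1), moving probability from numbers outside $\Theta_u$ into $\Theta_u$ cannot increase the risk.

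So take as variables the probabilities $\Pr(R_u=t)$ for $t\in\Theta_u$, together with the numbers $f(Z)$. Require $\pi_u\le1$, require each $f(Z)$ to be at least every bracket in (1), and require $\sum_Cf(C)\le m$. Maximizing $\sum_u\pi_u$ under these constraints is a linear program of polynomial size whose solution is an optimal report. □

We turn to the lower bound. The next lemma shows that two orientations with distant sources must disagree about many ancestors of any given vertex.

**Lemma A.3** *Let $D$ and $D'$ be admissible orientations of a bucket, in which $x$ and $x'$ respectively have no parents. Let $A$ and $A'$ be the sets of ancestors of a vertex $y$ in $D$ and $D'$. Then some path from $x$ to $x'$ has all but at most two of its vertices in the symmetric difference $A\,\triangle\,A'$.*

**Proof.** We use the following property of admissible orientations: a non-descendant $z$ of $v$ that is adjacent to a descendant of $v$ is adjacent to $v$. Indeed, $z$ is a parent of that descendant. It is therefore adjacent to the preceding vertex on a directed path from $v$, and we repeat the argument.

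Choose $v\in A\cap A'$ with no proper $D$-ancestor in $A\cap A'$, and choose $v'$ likewise for $D'$. Suppose $v\ne v'$. A $D'$-directed path from $v$ to $y$ starts at a $D$-non-descendant of $v'$ and ends at a $D$-descendant of $v'$. By the property in $D$, some vertex $q$ on it is adjacent to $v'$. In $D'$, the vertex $q$ is a descendant of $v$ and $v'$ is not. By the property in $D'$, the vertices $v$ and $v'$ are adjacent.

A $D$-directed path from $x$ to $v$ lies in $A\setminus A'$ apart from $v$. A $D'$-directed path from $x'$ to $v'$ lies in $A'\setminus A$ apart from $v'$. Join the two. □

Call a bucket *relevant* if it contains an ancestor of $Y$ in some basic MAG. A bucket containing an unidentifiable effect is relevant, since a free vertex is an ancestor of $Y$.

In a relevant bucket $C$, start a directed path to $Y$ and keep only its last vertex in each bucket. By (F5), the result is a directed path that is present in every basic MAG. Fix such a path, and call its first vertex $y\in C$. Possibly $y=Y$. For an admissible orientation $D$ of $C$, write $\tau^D$ for the vector $\tau_C^{\mathcal M}$ in (2), which depends only on $D$ and $\Sigma$.

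**Lemma A.4** *For almost every $\Sigma$, we have $\tau^D_u\ne\tau_u^{D'}$ whenever $u$ is an ancestor of $y$ in exactly one of $D$ and $D'$.*

**Proof.** The difference is a rational function of the parameters, with no poles on the parameter space. There are finitely many choices of $C$, $D$, $D'$ and $u$. By (F3) it suffices to find, for each choice, one $\Sigma$ satisfying the m-separations of the class at which the difference is nonzero. This $\Sigma$ need not be faithful, since the derivation of (2) does not use faithfulness.

Say $u$ is an ancestor of $y$ in $D$. In a basic MAG extending $D$, take $\Omega=I$. Put coefficient one on the edges of $D$ and on the fixed path from $y$ to $Y$, and zero elsewhere. Then $a_C$ is the indicator vector of $y$. By (2), $\tau^D_u$ is the number of directed paths from $u$ to $y$ in $D$, which is positive, whereas $\tau_u^{D'}=0$. □

Fix a $\Sigma$ as in Lemma A.4 and a report $R$, with the convention $R_Y=1$. Put $d=\Delta-1\geq2$, and call $\pi_u=\Pr(R_u\ne\mathrm{NA})$ the *weight* of $u$. Let $s_C$ and $m_C$ be the abstention and risk of $R$ on the bucket $C$. Then $s=\sum_Cs_C$, and the product structure gives $m=\sum_Cm_C$.

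**Lemma A.5** *Every relevant bucket satisfies $|C|\le2d^{\,m_C+3}(s_C+1)$.*

**Proof.** Take any $x,x'\in C$ and orientations $D,D'$ as in Lemma A.3. Both $\tau^D$ and $\tau^{D'}$ belong to $\mathcal J_C$, and they differ throughout $A\,\triangle\,A'$. A number reported at such a vertex is wrong for at least one of them. So $A\,\triangle\,A'$ has total weight at most $2m_C$. By Lemma A.3, $x$ and $x'$ are joined by a path of weight at most $2\rho$, where $\rho=m_C+1$.

Let $H_x$ be the set of vertices reachable from $x$ by a path whose weight, excluding its last vertex, is at most $\rho$. Each $H_x$ is connected. Any two of these sets meet. To see this, go along the path from $x$ to $x'$, and take the last vertex that is preceded by weight at most $\rho$. It is followed by weight at most $\rho$ as well.

The maximal cliques that meet a connected set form a subtree of a clique tree, and pairwise intersecting subtrees have a common node. Hence one maximal clique $K$ meets every $H_x$. Take a spanning forest of minimum-weight paths, rooted at the vertices of $K$. The path from any vertex to its root has weight at most $\rho$, not counting the root. Every non-root vertex has at most $d$ children.

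Put $n=\lceil m_C\rceil+2$. For each vertex of depth at least $n$, consider the first $n$ vertices on its path to the root. Their weight is at most $\rho\le n-1$, so the sum of $1-\pi_u$ over them is at least one. A vertex belongs to at most $1+d+\dots+d^{\,n-1}\le2d^{\,n-1}$ such groups. So at most $2d^{\,n-1}s_C$ vertices have depth at least $n$.

There are $|K|\le d+2\le d^2$ roots, and at most $|K|(d+2-|K|)\le d^2$ vertices of depth one. The number of vertices of depth less than $n$ is therefore at most $d^2+(d^2+d^3+\dots+d^{\,n})\le2d^{\,n}$. Adding the two counts and using $n\le m_C+3$ proves the lemma. □

**Proof of Theorem 4.4.** Let $k_C$ be the number of unidentifiable effects in $C$. An unidentifiable $\tau_u$ takes every real value, including values that $R_u$ takes with probability zero. So $\pi_u\le m_C$. If $m_C<1/2$, this gives $k_C\le2s_C$.

Suppose that $j$ buckets have $m_C\geq1/2$. Each of them has $m_C\le m-(j-1)/2$. The sum of $d^{\,m_C}$ over these buckets is therefore at most $j\,2^{-(j-1)/2}d^{\,m}\le\frac32d^{\,m}$. Applying Lemma A.5 to those with $k_C>0$ and summing over all buckets gives
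$$k\le3d^{\,m+3}+2d^{\,m+3}s\le3d^{\,m+3}(s+1).\qquad\square$$

**Proof of Proposition 4.5.** By diagonal dominance, $\Omega^{\mathcal M}=\delta I+\sum_i\lambda_i\lambda_i^\top$ with $\delta>0$, where each $\lambda_i$ is supported on one vertex or on two spouses. In the notation of Lemma A.2,
$$\Omega=\delta L^{-1}L^{-\top}+\sum_i(L^{-1}\lambda_i)(L^{-1}\lambda_i)^\top .$$
The support of each $L^{-1}\lambda_i$ is a bidirected clique of $\mathcal G''$.

The first term is positive definite, and its nonzero entries join vertices on a common chain. These pairs form the comparability graph of a forest, which is chordal. A positive semidefinite matrix with a chordal pattern is a sum of rank-one positive semidefinite matrices supported on cliques (Drton and Yu, 2010: Corollary 3.2). Apply this to the first term minus $\delta'I$, for small $\delta'>0$.

Now $\Omega$ is $\delta'I$ plus rank-one terms, each supported on a bidirected clique of $\mathcal G''$. Represent each such term by its own latent parent. The resulting DAG generates $\Sigma$, has the required effects, and projects to a subgraph of $\mathcal G''$. It is therefore faithful on the measured variables. □
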